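# The Optimal Performance of Multi-Label Classification: Minimax Rates for the F1 Score and the Jaccard Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label classifiers are commonly judged by the F1 score or the Jaccard index. When annotators disagree, no classifier is perfect, and the best attainable score is unknown. We determine how accurately this score can be estimated from $n$ instances with $m$ annotations each, answering a question raised by Jeong, Cardone and Dytso (2023). Let $m_*=m\min\{m,\ln n\}$. Up to powers of $\ln m$, and in the worst case over the number of labels, the minimax error is $n^{-1/2}+m_*^{-1/2}$ for the F1 score and $n^{-1/2}+\min\{m^{-1/2},m_*^{-1/3}\}$ for the Jaccard index. With unlimited instances, accuracy $\varepsilon$ therefore takes about $\varepsilon^{-1}$ annotators for the first metric and $\varepsilon^{-3/2}$ for the second, although each metric is a monotone function of the other. The estimators rest on a dimension-free way of emulating a low-noise Gaussian observation. The Jaccard converse embeds an error-correcting code in a soft label.

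## 1 Introduction

In multi-label classification, each input is assigned a set of labels, such as the topics of a document or the pixels of a lesion. A predicted set is usually compared with an annotator's set through the F1 (Dice) score or the Jaccard index (intersection over union). A reported score is hard to interpret without knowing the best score that any classifier could attain.

For multi-class problems, Jeong, Cardone and Dytso [11], building on [9], estimate the Bayes error rate by averaging the optimal performance of individual soft labels. They denoise the labels by pooling those that share a feature. They close by asking how to assess the optimal performance of multi-label learning, and suggest that the F1 score may need new methods.

There are two obstacles. With $L$ labels, a soft label is a distribution on $2^L$ sets, and we see only $m$ draws from it. Moreover, the optimal score is a maximum over $2^L$ predictions that does not split across labels. We show that the error nevertheless stays bounded independently of $L$, and we find its order for both metrics.

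**Contributions.** Section 2 states the minimax rates (Theorem 1). Section 3 shows that the direct analogue of the estimator in [11] has bias at most $m^{-1/2}$ for every $L$. Section 4 constructs estimators whose bias falls to nearly $m^{-1}$ for the F1 score and $m^{-2/3}$ for the Jaccard index. Section 5 gives the converses. To our knowledge, rates of this kind were previously available only for a single binary label [17, 20]. Appendix A discusses earlier work and the origin of the tools.

**Notation.** We write $[L]=\{1,\dots,L\}$ and $t_+=\max\{t,0\}$. The indicator vector of a set $y$ is $\mathbf 1_y$. The norm $\|\cdot\|$ is Euclidean, $\mathbf G$ is a standard Gaussian vector, and $\mathrm{TV}$ is total variation distance. The letters $c$ and $K$ denote positive universal constants that may change from line to line.

## 2 Problem formulation

For $a,y\subseteq[L]$, let
$$
F(a,y)=\frac{2|a\cap y|}{|a|+|y|},\qquad J(a,y)=\frac{|a\cap y|}{|a\cup y|}=\frac{F(a,y)}{2-F(a,y)},
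$$
with both equal to $1$ when $a=y=\emptyset$. A feature $X\in\mathbb N$ and a label set $Y\subseteq[L]$ have an unknown joint law $P$. The *soft label* $p_x$ is the law of $Y$ given $X=x$. Our estimators ignore the features, so the upper bounds hold for any feature space.

**Definition 1 (Optimal score).** For $S\in\{F,J\}$, let $V_S(p)=\max_a\mathbb E_{Y\sim p}S(a,Y)$. The optimal score over all classifiers $\phi$ is
$$
S^\star=\sup_\phi\mathbb E\,S(\phi(X),Y)=\mathbb E\,V_S(p_X).
$$

The dataset $\mathcal D$ has $n\ge3$ i.i.d. features $x_i$. Each comes with $m\ge2$ conditionally independent draws from $p_{x_i}$. We study
$$
\mathcal R_S=\inf_\psi\sup_P\mathbb E|\psi(\mathcal D)-S^\star|,\qquad\text{and we set}\quad h=\min\{m,\ln n\},\quad m_*=mh .
$$

**Theorem 1.** *The minimax errors satisfy the following bounds.*

1. *(F1 score): For every $L\ge1$,*
$$c\big(n^{-1/2}+m_*^{-1/2}\big)\le\mathcal R_F\le K\big(n^{-1/2}+m_*^{-1/2}\ln^3m\big).$$
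2. *(Jaccard index): For every $L\ge Km^{2/3}$,*
$$c\big(n^{-1/2}+\min\{m^{-1/2},m_*^{-1/3}\}\big)\le\mathcal R_J\le K\big(n^{-1/2}+\min\{m^{-1/2},m_*^{-1/3}\ln^2m\}\big).$$
*The upper bound holds for every $L\ge1$.*

The table lists the regimes, omitting the term $n^{-1/2}$ and powers of $\ln m$.

| | $\ln n\le\sqrt m$ | $\sqrt m\le\ln n\le m$ | $\ln n\ge m$ |
|---|---|---|---|
| F1 score | $(m\ln n)^{-1/2}$ | $(m\ln n)^{-1/2}$ | $m^{-1}$ |
| Jaccard index | $m^{-1/2}$ | $(m\ln n)^{-1/3}$ | $m^{-2/3}$ |

## 3 Estimation with empirical soft labels

**Definition 2 (Base estimator).** Let $\hat p_i$ be the empirical law of the $m$ annotations of $x_i$, and set $\psi_{\rm base}=\frac1n\sum_iV_S(\hat p_i)$.

Although $\hat p_i$ can be far from $p_{x_i}$ in total variation, this estimator is accurate for every $L$ (proof in Appendix B.1).

**Proposition 1.** *For $S\in\{F,J\}$, we have $|\mathbb E\psi_{\rm base}-S^\star|\le m^{-1/2}$ and $\mathrm{Var}(\psi_{\rm base})\le 1/(4n)$.*

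By Theorem 1, with many labels $\psi_{\rm base}$ is minimax optimal up to a constant for the Jaccard index whenever $n\le e^{\sqrt m}$. For the F1 score, the rate $m^{-1/2}$ can already be beaten when $\ln n\gg\ln^6m$.

## 4 Estimation beyond the base rate

In this section $m$ exceeds a large universal constant, and $m_0=\lfloor m/3\rfloor$. We construct a statistic from one instance, with soft label $p$, whose expectation is close to $V_S(p)$. Averaging over instances then removes its fluctuations.

### 4.1 Emulating a Gaussian observation

Our first tool does not depend on the metric (proof in Appendix B.2).

**Theorem 2.** *Let $0<\omega\le m_0/10$, let $\sigma>0$, and let $T:\mathbb R^d\to[0,1]$ be measurable. There is a real statistic $U(\mathbf Z_1,\dots,\mathbf Z_{2m_0})$ with the following properties whenever the $\mathbf Z_l$ are i.i.d. with $\|\mathbf Z_l\|\le1$ and mean $\boldsymbol\mu$.*

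1. *(Boundedness): $|U|\le4\exp(100\omega^2/m_0)$.*
2. *(Bias): $|\mathbb EU-\mathbb ET(\boldsymbol\mu+\sigma\mathbf G)|\le3\big(2^{-m_0}+\sigma^{-1}e^{-\sigma^2\omega^2}\big)$.*

Neither bound involves $d$. Taking $\omega$ of order $\sqrt{m_*}$ lets us behave, in expectation, as if we observed $\boldsymbol\mu$ with noise level about $m_*^{-1/2}$. It remains to encode a label set as a short vector whose noisy mean reveals $V_S(p)$.

### 4.2 Reduction to top averages

For a nonnegative vector $q$ and a real $r>0$, define the *top average*
$$
A_r(q)=\frac1r\max\Big\{\sum_i\lambda_iq_i:\ 0\le\lambda_i\le1,\ \sum_i\lambda_i\le r\Big\}.
$$
At a fixed prediction size, the optimal F1 score is a top average [21]. The Jaccard index is convex in $|a\cap y|$, so we replace it by a family of tangents.

Call the numbers $(3/2)^j$, $j=0,1,\dots$, *scales*. The scale of an integer $k\ge1$ is the one satisfying $2\kappa/3<k\le\kappa$. Put $\mathbf v_k(y)=\sqrt k\,\mathbf 1_y/(k+|y|)$, so that $\|\mathbf v_k(y)\|\le1/2$.

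**Definition 3 (Candidates).** Call the first $m_0$ annotations $Y_1,\dots,Y_{m_0}$ the *pilot*. Let $I_\kappa$ be the union of the pilot sets of size at most $m\kappa$. Let $\mathcal K$ consist of the integers $\lfloor(1+1/m)^j\rfloor$, $j\ge0$, that lie in $[|Y_l|/m,\,2m|Y_l|]$ for some $l\le m_0$. Fix an integer $1\le D\le m_0$.

- For $S=F$, the candidates are $\theta=k\in\mathcal K$, with $w_\theta(y)=2k/(k+|y|)$ and $b_\theta=0$.
- For $S=J$, take a $D^{-1/2}$-net $\mathcal N$ inside the unit ball of $\mathrm{span}(\mathbf 1_{Y_1},\dots,\mathbf 1_{Y_D})$, of size at most $(3\sqrt D)^D$. The candidates are $\theta=(k,\mathbf u)\in\mathcal K\times\mathcal N$, with
$$
z_\theta(y)=\langle\mathbf u,\mathbf v_k(y)\rangle,\qquad w_\theta(y)=\frac{k}{(k+|y|)(1-z_\theta(y))^2},\qquad b_\theta(y)=\frac{z_\theta(y)^2}{(1-z_\theta(y))^2}.
$$

Let $\Theta$ be the set of candidates. For a candidate with size $k$ and scale $\kappa$, and a fresh $Y\sim p$, set
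$$
q_\theta(i)=\mathbb E_Y[w_\theta(Y)\mathbb 1\{i\in Y\}]\quad(i\in I_\kappa),\qquad Q_\theta=A_k(q_\theta)-\mathbb E_Yb_\theta(Y).
$$
Finally, let $Q$ be the largest of $p(\emptyset)$ and the $Q_\theta$.

These objects have three useful properties (proof in Appendix B.3).

**Proposition 2.** *The following hold for every $p$ and $L$.*

1. *(Size): $\ln(|\Theta|+1)\le KD\ln m$ and $|I_\kappa|\le m^2\kappa$.*
2. *(Approximation): $0\le Q\le V_S(p)$. The expected gap $V_S(p)-\mathbb EQ$ is at most $K/m$ for $S=F$, and at most $K/D$ for $S=J$.*
3. *(Factorization): There are finite-dimensional vectors $\boldsymbol\alpha_\theta,\boldsymbol\alpha'_\theta$ of norm at most $1$ and $\boldsymbol\beta_\kappa(y),\boldsymbol\beta'_\kappa(y)$ of norm at most $24$, determined by the pilot, such that for every $\theta$ of scale $\kappa$,*
$$
w_\theta(y)=\frac{\kappa}{\kappa+|y|}\langle\boldsymbol\alpha_\theta,\boldsymbol\beta_\kappa(y)\rangle,\qquad b_\theta(y)=\|\mathbf v_\kappa(y)\|\,\langle\boldsymbol\alpha'_\theta,\boldsymbol\beta'_\kappa(y)\rangle .
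$$

### 4.3 The sketch estimator

Encoding every label would give too long a vector. We instead measure a few random labels accurately and many random labels coarsely.

**Definition 4 (Sketch estimator).** Take $D=1$ for $S=F$ and $D=\lceil m_*^{1/3}/\ln^2m\rceil$ for $S=J$. With $K_0$ a large universal constant, set
$$
\Lambda=\lceil2\log_2m\rceil,\quad R=\lceil8\ln(m(|\Theta|+1))\rceil,\quad H=K_0\sqrt{R\ln m},\quad\omega=\frac{\sqrt{m_0h}}{20},\quad\sigma=\frac{2\sqrt{\ln m}}{\omega}.
$$

1. *(Sampling)* Run $R$ independent rounds. In each round, for every scale $\kappa$ of a candidate, give each element of $\Omega_\kappa=I_\kappa\times[2^\Lambda]$ an independent uniform number in $[0,1]$. For $0\le\ell\le\Lambda$, let $\Omega_{\kappa,\ell}$ contain the elements whose number is at most $2^{\ell-\Lambda}/\kappa$.

2. *(Sketch)* Let $\mathbf Z(y)$ concatenate, over all rounds, the coordinate $\mathbb 1\{y=\emptyset\}$, a block $\|\mathbf v_\kappa(y)\|\boldsymbol\beta'_\kappa(y)$ for each $\kappa$, and a block
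$$2^{-\ell/2}\,\mathbb 1\{i\in y\}\,\frac{\kappa}{\kappa+|y|}\,\boldsymbol\beta_\kappa(y)$$
for each $\kappa$, $\ell$ and $e=(i,j)\in\Omega_{\kappa,\ell}$.

3. *(Decoder)* Let $\mathbf o$ have the same block structure, with blocks $\mathbf o_\kappa$ and $\mathbf o_{\kappa,\ell,e}$ in a given round. For $\theta$ of size $k$ and scale $\kappa$, put $q^\ell(e)=2^{\ell/2}\langle\boldsymbol\alpha_\theta,\mathbf o_{\kappa,\ell,e}\rangle_+$, $q^{\Lambda+1}=0$, $r_\ell=2^\ell k/\kappa$, and
$$
\hat Q_\theta=\sum_{\ell=0}^\Lambda\Big[A_{r_\ell}(q^\ell|_{\Omega_{\kappa,\ell}})-A_{r_\ell}(q^{\ell+1}|_{\Omega_{\kappa,\ell}})\Big]-\langle\boldsymbol\alpha'_\theta,\mathbf o_\kappa\rangle. \tag{1}
$$
This is well defined because the sets $\Omega_{\kappa,\ell}$ increase with $\ell$. Take the median over rounds of each $\hat Q_\theta$ and of the coordinate for $\emptyset$. Let $T(\mathbf o)$ be the largest median, clipped to $[0,1]$.

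4. *(Emulation)* Apply Theorem 2 to the function $T(H\,\cdot)$ and the vectors $H^{-1}\mathbf Z(Y_l)\mathbb 1\{\|\mathbf Z(Y_l)\|\le H\}$, $m_0<l\le3m_0$.

The estimator $\psi_{\rm sk}$ is the average of the resulting statistics $U$ over the $n$ instances.

Its guarantees are as follows (proof in Appendix B.4).

**Theorem 3.** *For every $L$ and $P$, the estimator $\psi_{\rm sk}$ has the following properties.*

1. *(Bias): $|\mathbb E\psi_{\rm sk}-S^\star|$ is at most $Km_*^{-1/2}\ln^3m$ for $S=F$, and at most $Km_*^{-1/3}\ln^2m$ for $S=J$.*
2. *(Variance): $\mathrm{Var}(\psi_{\rm sk})\le16n^{-1/2}$.*

The upper bounds of Theorem 1 follow. They are trivial for bounded $m$, because $m_*\le m^2$. If $n\ge m^4$, then $n^{-1/4}\le m_*^{-1/2}$, and we use whichever of $\psi_{\rm sk}$ and $\psi_{\rm base}$ has the better bound. If $n<m^4$, then $m^{-1/2}\le2m_*^{-1/2}\sqrt{\ln m}$, and $\psi_{\rm base}$ suffices.

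*Remark 1.* The exact match ratio, also mentioned in [11], is a simpler case. Treat each label set as a single label among $2^L$, and keep only the F1 candidate $k=1$. The expected approximation gap is at most $\max_tt(1-t)^{m_0}\le1/m_0$, so the F1 upper bound carries over.

## 5 Fundamental limits

One label suffices for the F1 converse. The Jaccard index is harder because its denominator contains $|a\cap y|$. Correlations between labels then create interactions between the coordinates of the prediction. Any sparse quadratic optimization problem can be encoded in this way (proof in Appendix B.5).

**Proposition 3.** *For every integer $B\ge1$ and every $\delta>0$, there are integers $C,N_0$ and numbers $\varphi,c_1,c_2>0$ such that the following holds. Let $N\ge N_0$ and*
$$\Phi(a)=\sum_{i<j}W_{ij}a_ia_j+\sum_ib_ia_i,\qquad a\in\{0,1\}^N.$$
*Suppose that all coefficients have absolute value at most $B$, and that each variable interacts with at most $B$ others. Then there are a number $v$ and soft labels $p_{\mathbf u}$, $\mathbf u\in\mathbb R^N$, on $(C+1)N$ labels with two properties.*

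1. *(Simulation): A draw from $p_{\mathbf u}$ can be produced, without knowing $\mathbf u$, from $N$ independent coins with success probabilities $\sin^2(\varphi+c_1u_i/N)$.*
2. *(Value): If $\mathbf U$ is random with $\mathbb EU_i=0$ and $\mathbb E|U_i|^3\le B$ for all $i$, then*
$$
\Big|\mathbb EV_J(p_{\mathbf U})-v-\frac{c_2}{N^2}\,\mathbb E\max_a\big(\Phi(a)+\langle\mathbf U,a\rangle\big)\Big|\le\frac{\delta c_2}{N}.
$$

We choose $\Phi$ so that its maximum detects whether the coin biases hide a codeword. The optimal score then changes by order $1/N$. Each coin reveals its bit only with advantage $e^{-cN^2/m}$, and a constant fraction of the bits must be read jointly to detect the code. The two cases thus have total variation distance at most $e^{-cN^3/m}$, which yields the exponent $1/3$. Appendix B.6 gives the complete argument.

## 6 Conclusion

We determined, up to powers of $\ln m$, the minimax error of estimating the optimal F1 score and Jaccard index from repeated annotations. Both errors are bounded independently of the number of labels, but their exponents differ.

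Three questions remain open. The first is to remove the logarithmic factors. The second is the Jaccard rate for an intermediate number of labels, below order $m^{2/3}$. The third is computational: our results are information-theoretic, and we do not claim that $\psi_{\rm sk}$ can be evaluated efficiently.

# Appendices

## A Related work

**Direct estimation of the optimal performance.** Soft-label estimators of the Bayes error were introduced in [9] and extended to many classes in [11]. Their bias with $m$ binary annotations was sharpened in [18]. Other binary metrics and fairness constraints are treated in [19, 15].

**Rates for one label.** The rates $1/m$ and $1/\sqrt{m\ln n}$ are known for learning the distribution of coin biases in Wasserstein distance [17, 20], a problem that contains our case $L=1$. Threshold functionals of such mixtures are studied in [23]. The underlying moment-matching method goes back to [14, 3, 12]. Our F1 converse is a version of this known argument. The new parts of Theorem 1 are the upper bounds for arbitrary $L$ and the Jaccard converse.

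**F1 versus Jaccard.** The F1-optimal prediction is efficiently computable [21], whereas finding a Jaccard median is NP-hard [4] and exact convex surrogates for the Jaccard index need exponential dimension [22]. Theorem 1 separates the metrics statistically, with no computational restriction.

**Tools.** Positive semidefiniteness of similarity coefficients is classical [8]. Theorem 2 borrows its Fourier construction from quantum gradient and mean estimation [13, 5], and turns it into a classical signed statistic in the spirit of [1]. The telescoping sum (1) follows multilevel Monte Carlo [7]. The converse uses sparse parity constraints as in [2], a composition of hard distributions as in [16], and the signed representation of exchangeable laws [10].

## B Proofs and auxiliary results

### B.1 Proof of Proposition 1

We have
$$
F(a,y)=\mathbb 1\{a=y=\emptyset\}+2\int_0^\infty\langle e^{-t|a|}\mathbf 1_a,e^{-t|y|}\mathbf 1_y\rangle\,dt,\qquad J=\sum_{j\ge1}(F/2)^j.
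$$
Both are therefore positive semidefinite kernels with unit diagonal, so $S(a,y)=\langle\mathbf f(a),\mathbf f(y)\rangle$ for unit vectors $\mathbf f(\cdot)$. Hence $|V_S(\hat p)-V_S(p)|\le\|\mathbb E_{\hat p}\mathbf f-\mathbb E_p\mathbf f\|$, and the right side has second moment at most $1/m$. The variance bound holds because $\psi_{\rm base}$ averages i.i.d. variables in $[0,1]$. ∎

### B.2 Proof of Theorem 2

For $s_1,\dots,s_{m_0}\in[-\omega,\omega]$, let
$$
E(s_1,\dots,s_{m_0})=\frac1{m_0!}\int_0^\infty e^{-t}\prod_{l}(t+\mathrm is_l)\,dt .
$$
For $t\ge m_0/10$, the product has modulus at most $t^{m_0}e^{50\omega^2/m_0}$. For smaller $t$, its modulus is at most $(\sqrt2m_0/10)^{m_0}\le m_0!$. Thus $|E|\le2e^{50\omega^2/m_0}$. If the $s_l$ are i.i.d. with mean $s$, then $\mathbb EE=\sum_{j\le m_0}(\mathrm is)^j/j!$, and so
$$
|\mathbb EE-e^{\mathrm is}|\le\omega^{m_0+1}/(m_0+1)!\le2^{-m_0}. \tag{2}
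$$

Let $g$ be the square root of the $\mathcal N(0,I/(4\sigma^2))$ density, and put $f_{\boldsymbol\mu}(\mathbf x)=g(\mathbf x)e^{\mathrm i\langle\mathbf x,\boldsymbol\mu\rangle}$. With a hat denoting the unitary Fourier transform, $|\hat f_{\boldsymbol\mu}|^2$ is the $\mathcal N(\boldsymbol\mu,\sigma^2I)$ density.

Define $f_1(\mathbf x)=g(\mathbf x)E(s_1,\dots,s_{m_0})$, where $s_l$ is $\langle\mathbf x,\mathbf Z_l\rangle$ clipped to $[-\omega,\omega]$. Define $f_2$ in the same way from the other $m_0$ vectors, and set
$$
U=\mathrm{Re}\int T\,\hat f_1\overline{\hat f_2}.
$$
Plancherel's identity gives $|U|\le\|f_1\|_2\|f_2\|_2$, which proves the first property.

By independence, $\mathbb EU=\int T|\hat f|^2$ with $f=\mathbb Ef_1$. By (2) and Jensen's inequality, $\|f\|_2\le2$ and
$$
\|f-f_{\boldsymbol\mu}\|_2\le2^{-m_0}+\Big(\mathbb E\big(|\langle\mathbf X,\mathbf Z_1\rangle|-\omega\big)_+^2\Big)^{1/2},
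$$
where $\mathbf X$ has density $g^2$ and is independent of $\mathbf Z_1$. A centered Gaussian $W$ of variance $\tau^2$ satisfies $\mathbb E(|W|-\omega)_+^2\le\tau^2e^{-\omega^2/(2\tau^2)}$. Given $\mathbf Z_1$, we have $\tau\le1/(2\sigma)$, so the last term is at most $\sigma^{-1}e^{-\sigma^2\omega^2}$. Finally,
$$
\Big|\int T\big(|\hat f|^2-|\hat f_{\boldsymbol\mu}|^2\big)\Big|\le(\|f\|_2+1)\|f-f_{\boldsymbol\mu}\|_2\le3\|f-f_{\boldsymbol\mu}\|_2 .\qquad∎
$$

### B.3 Proof of Proposition 2

**Size.** Each pilot set contributes at most $Km\ln m$ integers to $\mathcal K$. Both bounds follow from the definitions.

**Approximation.** Let $g(z)=2z$ for $S=F$ and $g(z)=z/(1-z)$ for $S=J$. For a candidate of size $k$ and a set $a$ with $|a|\le k$, put
$$
z=\frac{|a\cap y|}{k+|y|}\in[0,\tfrac12],\qquad\ell_\theta(a,y)=\frac{w_\theta(y)|a\cap y|}{k}-b_\theta(y).
$$
Then $S(a,y)\ge g(z)$. For $S=F$ we have $\ell_\theta=g(z)$, and for $S=J$ we have
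$$
0\le g(z)-\ell_\theta=\frac{(z-z_\theta)^2}{(1-z)(1-z_\theta)^2}\le8(z-z_\theta)^2. \tag{3}
$$
Since $k$ is an integer, $Q_\theta$ is the maximum of $\mathbb E_Y\ell_\theta(a,Y)$ over $a\subseteq I_\kappa$ with $|a|\le k$. The empty prediction scores $p(\emptyset)$. Hence $0\le Q\le V_S(p)$.

Now fix an optimal $a$. If $a=\emptyset$, there is no gap. Otherwise choose $k=\lfloor(1+1/m)^j\rfloor$ with $|a|\le k\le(1+1/m)|a|$, and let $\kappa$ be its scale. There are four sources of loss.

(i) *The size $k$ may be missing.* Let $t=\Pr(|a|/m\le|Y|\le m|a|)$. Since $S\le F$, we have $V_S(p)\le t+2/m$. If a pilot set has size in this range, then $k\in\mathcal K$. The event $k\notin\mathcal K$ therefore contributes at most $(t+2/m)(1-t)^{m_0}\le K/m$.

(ii) *The size is rounded.* Since $g'\le4$ on $[0,1/2]$, we have $S(a,y)\le g(z)+2/m$.

(iii) *Labels outside $I_\kappa$ are dropped.* This lowers $\ell_\theta(a,y)$ by at most $4|(a\setminus I_\kappa)\cap y|/(k+|y|)$, which is at most $4/m$ when $|y|>m\kappa$. With $t_i=\Pr(i\in Y,\,|Y|\le m\kappa)$, the remaining expected loss is at most $\frac4k\sum_{i\in a}t_i(1-t_i)^{m_0}\le4/m_0$.

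(iv) *For $S=J$, the tangent is inexact.* Here $z=\langle\bar{\mathbf u},\mathbf v_k(y)\rangle$ with $\bar{\mathbf u}=\mathbf 1_a/\sqrt k$. Let $\mathbf u_j$ be the projection of $\bar{\mathbf u}$ on $\mathrm{span}(\mathbf 1_{Y_1},\dots,\mathbf 1_{Y_j})$, with $\mathbf u_0=0$. Then
$$
\langle\bar{\mathbf u}-\mathbf u_j,\mathbf v_k(Y_{j+1})\rangle^2=\langle\mathbf u_{j+1}-\mathbf u_j,\mathbf v_k(Y_{j+1})\rangle^2\le\tfrac14\big(\|\mathbf u_{j+1}\|^2-\|\mathbf u_j\|^2\big).
$$
Sum over $j<D$ and take expectations. Since $Y_{j+1}$ is independent of $\mathbf u_j$, some $j<D$ satisfies $\mathbb E\langle\bar{\mathbf u}-\mathbf u_j,\mathbf v_k(Y)\rangle^2\le1/(4D)$. The net point nearest to $\mathbf u_j$ then gives $\mathbb E(z-z_\theta)^2\le1/D$. By (3), the expected loss is at most $8/D$.

Adding these losses proves the second property.

**Factorization.** Fix $\kappa$. For a finite matrix $M(\theta,y)$, let $\|M\|_\gamma$ be the least $t$ such that $M(\theta,y)=\langle\boldsymbol\alpha_\theta,\boldsymbol\beta(y)\rangle$ with $\|\boldsymbol\alpha_\theta\|\le1$ and $\|\boldsymbol\beta(y)\|\le t$. Direct sums show that this is a norm. Tensor products show that it is submultiplicative under entrywise products. Consequently, if $\|M\|_\gamma<1$, the entrywise reciprocal of $1-M$ has norm at most $1/(1-\|M\|_\gamma)$.

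The matrix $M_1=(1-k/\kappa)\cdot\kappa/(\kappa+|y|)$ has norm at most $1/3$. Thus $M_2=1/(1-M_1)=(\kappa+|y|)/(k+|y|)$ has norm at most $3/2$. From
$$z_\theta(y)=\sqrt{k/\kappa}\,\langle\mathbf u,\mathbf v_\kappa(y)\rangle M_2$$
we get $\|z_\theta\|_\gamma\le3/4$ and $\|1/(1-z_\theta)\|_\gamma\le4$. Also, $z_\theta(y)/\|\mathbf v_\kappa(y)\|$, set to $0$ at $y=\emptyset$, has norm at most $3/2$.

The matrix $w_\theta(y)(\kappa+|y|)/\kappa$ equals $2(k/\kappa)M_2$ or $(k/\kappa)M_2(1-z_\theta)^{-2}$, so its norm is at most $24$. The matrix $b_\theta(y)/\|\mathbf v_\kappa(y)\|$ has norm at most $\frac32\cdot\frac34\cdot16=18$. ∎

### B.4 Proof of Theorem 3

**Lemma 1.** *Let $q,q'$ be nonnegative vectors on a finite set $\Omega$, and let $r$ be a positive integer. Let $\Omega'$ contain each element independently with probability $\rho>0$. Then*
$$
\mathbb E\big|A_{\rho r}(q|_{\Omega'})-A_{\rho r}(q'|_{\Omega'})-A_r(q)+A_r(q')\big|\le\frac{2\|q-q'\|_\infty}{\sqrt{\rho r}}.
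$$

*Proof.* Pad with zeros so that $|\Omega|\ge r$. Put $\delta=q-q'$ and $q_t=q'+t\delta$ for $t\in[0,1]$. Outside finitely many $t$, the decreasing order of the entries of $q_t$, with ties broken by index, is locally constant. Let $\mathcal T$ be its first $r$ elements. Then
$$
\frac{d}{dt}A_r(q_t)=\frac1r\sum_{e\in\mathcal T}\delta_e,\qquad\frac{d}{dt}A_{\rho r}(q_t|_{\Omega'})=\frac1{\rho r}\sum_{e\in\Omega'}\lambda_e\delta_e,
$$
where $\lambda$ fills $\Omega'$ in this order up to total mass $\min\{\rho r,|\Omega'|\}$.

The indicator of $\Omega'\cap\mathcal T$ fills $\Omega'$ in the same order. Its $\ell_1$ distance from $\lambda$ is therefore at most $\big||\Omega'\cap\mathcal T|-\rho r\big|$, which has mean at most $\sqrt{\rho r}$. Moreover, $\sum_{\Omega'\cap\mathcal T}\delta_e$ has mean $\rho\sum_{\mathcal T}\delta_e$ and variance at most $\rho r\|\delta\|_\infty^2$. The expected absolute difference of the two derivatives is thus at most $2\|\delta\|_\infty/\sqrt{\rho r}$. Integrate over $t$. ∎

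Our choice of $\omega$ gives $\omega\le m_0/10$ and $|U|\le4e^{h/4}\le4n^{1/4}$, which proves the variance bound. For the bias, fix $p$ and condition on the pilot. Put $s=H\sigma$. By Proposition 2, $R\le KD\ln m$, so
$$
1/m\le s\le K\sqrt{D/m_*}\,\ln^{3/2}m. \tag{4}
$$
Let $\mathbf O=\mathbb E_Y\mathbf Z(Y)+s\mathbf G$, where the mean is taken with the sampled sets fixed.

**Step 1: $\mathbb EU$ is close to $\mathbb ET(\mathbf O)$.** Fix $y$. Since the scales are geometric, $\sum_\kappa\kappa|y|/(\kappa+|y|)^2\le K$. Hence the blocks that do not depend on the sampling contribute at most $KR$ to $\|\mathbf Z(y)\|^2$.

The rest of $\|\mathbf Z(y)\|^2$ is a sum of independent variables, one for each round, scale and element. Each lies in $[0,K_1]$ with $K_1=2\cdot24^2$. Their total mean is at most
$$
24^2R(\Lambda+1)\sum_\kappa\frac{\kappa|y|}{(\kappa+|y|)^2}\le KR\ln m .
$$
Using $e^t\le1+2t$ on $[0,1]$, we obtain $\mathbb E\exp(\|\mathbf Z(y)\|^2/K_1)\le m^{KR}$. For $K_0$ large, it follows that
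$$\mathbb E\big[\|\mathbf Z(y)\|\mathbb 1\{\|\mathbf Z(y)\|>H\}\big]\le m^{-2}.$$

Two Gaussians with covariance $s^2I$ have total variation distance at most the distance between their means divided by $s$. Truncating $\mathbf Z$ therefore changes $\mathbb ET(\mathbf O)$ by at most $1/m$. Since $e^{-\sigma^2\omega^2}=m^{-4}$ and $\sigma\ge1/m$, Theorem 2 gives $|\mathbb EU-\mathbb ET(\mathbf O)|\le K/m$.

**Step 2: one candidate in one round.** Fix $\theta$, and evaluate (1) at $\mathbf O$. For $e=(i,j)$,
$$
q^\ell(e)=\big(q_\theta(i)+2^{\ell/2}s\,g_{\ell,e}\big)_+,
$$
where the $g_{\ell,e}$ are independent centered Gaussians of variance at most $1$. We may generate them for every $e\in\Omega_\kappa$, independently of the sampled sets.

The expected number of sampled pairs $(\ell,e)$ is at most $2^{\Lambda+1}|I_\kappa|/\kappa\le4m^4$. Clipping all $g_{\ell,e}$ to $[-\Gamma,\Gamma]$, with $\Gamma=K\sqrt{\ln m}$, thus changes $\hat Q_\theta$ with probability at most $1/8$. After clipping,
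$$
\|q^\ell-q^{\ell+1}\|_\infty\le3\cdot2^{\ell/2}s\Gamma\quad(\ell<\Lambda),\qquad\|q^\Lambda\|_\infty\le4+2^{\Lambda/2}s\Gamma .
$$

Condition on the Gaussians. Apply Lemma 1 to each term of (1) with $r=2^\Lambda k$, so that $\rho r=r_\ell\ge\frac23\,2^\ell$. The corresponding differences on the full set $\Omega_\kappa$ telescope to $A_r(q^0)$. This is within $s\Gamma$ of $A_k(q_\theta)$, because $\Omega_\kappa$ holds $2^\Lambda$ copies of each label. The last term of (1) estimates $\mathbb E_Yb_\theta(Y)$ with mean absolute error at most $s$.

The total mean absolute error after clipping is therefore at most $K(s\Gamma\Lambda+2^{-\Lambda/2})\le Ks\ln^{3/2}m$. By Markov's inequality, with probability at least $3/4$ the unclipped estimate satisfies
$$
|\hat Q_\theta-Q_\theta|\le Ks\ln^{3/2}m. \tag{5}
$$
The coordinate for $\emptyset$ estimates $p(\emptyset)$ with the same guarantee.

**Step 3: all candidates.** The rounds are independent. By Hoeffding's inequality, each median violates (5) with probability at most $e^{-R/8}$. So all medians are accurate with probability at least $1-1/m$. Together with (4) and Step 1, this gives
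$$
|\mathbb EU-Q|\le K\sqrt{D/m_*}\,\ln^3m .
$$
Average over the pilot and add the approximation gap of Proposition 2. Substituting the value of $D$ and averaging over $p=p_X$ completes the proof. ∎

### B.5 Proof of Proposition 3

In this proof, $O(\cdot)$ hides constants that depend only on $B$. Use $CN$ *core* labels that are always present, and $N$ further labels. Adding the core to a prediction cannot lower its score, so we identify predictions and outcomes with $a,y\in\{0,1\}^N$.

Let $r=\sqrt{C^2+C}-C\in(0.4,0.5)$, so that $r^2=C(1-2r)$. Put
$$
s=\langle a-r\mathbf 1,y-r\mathbf 1\rangle,\qquad t=\langle\mathbf 1-a,y-r\mathbf 1\rangle,\qquad d=(C+r)N+(1-r)|a| .
$$
The union has size $d+t$, and $d$ and $d+t$ both lie in $[CN,(C+1)N]$. The intersection has size $CN+\langle a,y\rangle$. Direct substitution gives
$$
(1-r)J-r=\frac{s}{d+t}=\frac sd-\frac{st}{d^2}+\frac{st^2}{d^2(d+t)}. \tag{6}
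$$

Let $\lambda_0=1/(16B^2)$, choose $\varphi\in(0,\pi/4)$ with $\sin^2\varphi=r$, and set $c_1=2\lambda_0/(C\sin2\varphi)$. Define $p_{\mathbf u}$ as the equal mixture of three laws.

1. Split the interaction graph into $2B$ matchings and choose one uniformly. Give each matched pair $(y_i,y_j)$ means $r$ and covariance $W_{ij}/(8B)$, which is possible since $1/8\le r^2$. Unmatched coordinates have mean $r$, and all blocks are independent. Overall, the off-diagonal covariances are $\lambda_0W_{ij}$.
2. Take independent coordinates with means $r+f_i/(CN)$, for numbers $f_i=O(1)$ chosen below.
3. Take independent coordinates with means $\sin^2(\varphi+c_1u_i/N)$.

Only the third law depends on $\mathbf u$, which proves the simulation property.

Write $\Xi=1+N^{-1}\sum_i|u_i|^3$. In laws 2 and 3, the mean shift $\boldsymbol\mu=\mathbb Ey-r\mathbf 1$ satisfies $\|\boldsymbol\mu\|_1^j=O(\Xi)$ for $j=1,2,3$. Removing the shift changes $\mathbb E[st]$ by $O(\|\boldsymbol\mu\|_1+\|\boldsymbol\mu\|_1^2)$. Using $a_i^2=a_i$, we get
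$$
-\mathbb E[st]=\frac{2\lambda_0}3\sum_{i<j}W_{ij}a_ia_j+\ell(a)+O(\Xi).
$$
Here $\ell$ is affine, does not depend on $\mathbf u$ or $\mathbf f$, and has coefficients $O(1)$ and constant term $O(N)$. Since $\sin^2(\varphi+x)=r+x\sin2\varphi+O(x^2)$,
$$
CN\,\mathbb Es=\frac13\langle a-r\mathbf 1,\mathbf f\rangle+\frac{2\lambda_0}3\langle a-r\mathbf 1,\mathbf u\rangle+O(\Xi).
$$
Choose $\mathbf f$ so that $\ell(a)+\frac13\langle a,\mathbf f\rangle$ has linear part $\frac{2\lambda_0}3\sum_ib_ia_i$.

Both displayed quantities are $O(N\Xi)$, and $CN/d=1+O(1/C)$. Given the mixture component and the matching, each of $s$ and $t$ is a sum of at most $N$ independent bounded centered terms plus a mean of size $O(\|\boldsymbol\mu\|_1)$. Hence $\mathbb E[|s|t^2]=O(N^{3/2}\Xi)$.

Multiply (6) by $(CN)^2$ and take expectations. Uniformly in $a$,
$$
(CN)^2\big((1-r)\mathbb EJ-r\big)=v_0+\frac{2\lambda_0}3\big(\Phi(a)+\langle\mathbf u,a-r\mathbf 1\rangle\big)+O\big((N/C+\sqrt N)\,\Xi\big),
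$$
where $v_0$ does not depend on $a$ or $\mathbf u$.

Now maximize over $a$ and average over $\mathbf U$. We have $\mathbb E\langle\mathbf U,\mathbf 1\rangle=0$ and $\mathbb E\Xi\le1+B$. The value property follows with $c_2=2\lambda_0/(3C^2(1-r))$, by taking first $C$ and then $N_0$ large. ∎

### B.6 Proof of the lower bounds in Theorem 1

Labels that never occur do not affect $V_S$, so constructions on fewer than $L$ labels are allowed.

**Lemma 2.** *Let $\Pi_0,\Pi_1$ be distributions over soft labels. Put $P_b=\int p^{\otimes m}d\Pi_b(p)$ and $\Delta=|\mathbb E_{\Pi_1}V_S-\mathbb E_{\Pi_0}V_S|$. Then*
$$\mathcal R_S\ge\tfrac\Delta2\big(1-\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\big). \tag{7}$$
*Moreover, $\mathcal R_S\ge\Delta/4$ whenever*
$$\mathrm{TV}(P_0,P_1)\le\max\Big\{\frac1{2n},\frac{\Delta}{4(2e)^m}\Big\}. \tag{8}$$

*Proof.* Let $X$ be uniform on $[M]$, and draw the $M$ soft labels independently from $\Pi_b$. As $M\to\infty$, $S^\star$ converges in $L^1$ to $\mathbb E_{\Pi_b}V_S$, and the observed features are distinct with probability tending to $1$. Given distinct features, the annotations have law $P_b^{\otimes n}$. Le Cam's two-point argument gives (7). It also gives the second claim when $\mathrm{TV}(P_0,P_1)\le1/(2n)$.

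For the other case, inclusion-exclusion shows that the symmetrization of $\delta_{y_1}\otimes\dots\otimes\delta_{y_m}$ equals
$$
\frac1{m!}\sum_{\emptyset\ne I\subseteq[m]}(-1)^{m-|I|}\Big(\sum_{l\in I}\delta_{y_l}\Big)^{\otimes m}.
$$
This is a signed mixture of laws $p^{\otimes m}$ with total absolute weight at most $2^mm^m/m!\le(2e)^m$.

Since $P_1-P_0$ is symmetric, it equals $\int p^{\otimes m}d\nu(p)$ for a signed measure $\nu$ of total mass $0$ and total absolute weight at most $\Delta/2$. Its positive and negative parts have a common mass $t\le\Delta/4$. The priors $(\Pi_0+\nu_+)/(1+t)$ and $(\Pi_1+\nu_-)/(1+t)$ give identical annotation laws. Their gap is at least $(\Delta-t)/(1+t)\ge\Delta/2$. Apply (7) to them. ∎

**Lemma 3.** *There are symmetric laws $\pi_0,\pi_1$ on $\mathbb R$ with finite third absolute moments and $\mathbb E_{\pi_1}|U|>\mathbb E_{\pi_0}|U|$ such that the following holds. Let $\mathsf Q_b$ be the law of $m$ flips of a coin with success probability $\sin^2(\varphi+\eta U)$, where $U\sim\pi_b$. If $0<m\eta^2\le1/4$, then*
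$$\mathrm{TV}(\mathsf Q_0,\mathsf Q_1)\le Ke^{-1/(8m\eta^2)}.$$

*Proof.* Let $\chi(u)=-\cos(7u)(\sin u/u)^6$. Its transform $\tilde\chi(t)=\int\chi(u)\cos(tu)\,du$ is nonpositive, vanishes on $[-1,1]$, and is not identically zero. Thus $\int\chi=0$. Since $|u|=\frac1\pi\int(1-\cos tu)t^{-2}dt$,
$$\int|u|\chi(u)\,du=-\frac1\pi\int\tilde\chi(t)\,t^{-2}dt>0.$$
Let $\pi_1$ and $\pi_0$ be the normalized positive and negative parts of $\chi$.

The probability $f(u)$ of any event determined by the flips is an entire function of $u$. From $|\sin z|^2+|\cos z|^2=\cosh(2\,\mathrm{Im}\,z)$, we get $|f(u+\mathrm i\tau)|\le e^{2m\eta^2\tau^2}$. In
$$\int\chi f=-\mathrm{Re}\int e^{7\mathrm iu}(\sin u/u)^6f(u)\,du,$$
move the contour to height $\tau=1/(4m\eta^2)\ge1$. The integrand there has modulus at most $e^{-\tau+2m\eta^2\tau^2}(1+u^2)^{-3}$. Hence $|\int\chi f|\le Ke^{-\tau/2}$. ∎

**The term $n^{-1/2}$.** The point mass at $\emptyset$ has $V_S=1$, and the uniform law on $\{\emptyset,\{1\}\}$ has $V_S=1/2$. Let $\Pi_0$ and $\Pi_1$ give the first one weight $\frac12\pm\frac1{8\sqrt n}$, and the second one the remaining weight. Then (7) and Pinsker's inequality give $\mathcal R_S\ge cn^{-1/2}$.

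**The F1 score.** Use one label, present with probability $\sin^2(\pi/4+\eta U)$. Take $U\sim\pi_b$ and $\eta=1/(K_2\sqrt{m_*})$, with $K_2$ a large constant. Then
$$V_F=\tfrac12(1+|\sin2\eta U|)=\tfrac12+\eta|U|+O(\eta^2U^2),$$
so $\Delta\ge c\eta\ge c/(K_2m)$. Lemma 3 bounds the total variation distance by $Ke^{-K_2^2h/8}$. For $K_2$ large, (8) holds through its first term if $h=\ln n$, and through its second term if $h=m$. Hence $\mathcal R_F\ge cm_*^{-1/2}$.

**The Jaccard index.** We use Gallager's theorem [6, Chapter 2]. For every integer $w\ge4$ there is $\delta_0>0$ with the following property. For every sufficiently large multiple $M$ of $w$, there is a binary $(3M/w)\times M$ matrix, with three ones per column and $w$ ones per row, in which any set of at most $\delta_0M$ columns is linearly independent over $\mathbb F_2$.

Let $\mu_b=\mathbb E_{\pi_b}U_+$, $\tau=(\mu_0+\mu_1)/2$ and $\gamma=(\mu_1-\mu_0)/4>0$. Fix $\lambda\ge\tau$ with $\mathbb E_{\pi_b}(U-\lambda)_+\le\gamma/4$ for both $b$. Then fix $w\ge4$ with $\lambda\sqrt{3\ln2/(2w)}\le\gamma/4$, and take a matrix as above.

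For $x\in\{0,1\}^{3M/w}$, let $s_j(x)$ be the integer sum of the three bits selected by column $j$, and let $\xi_j(x)$ be its parity. Introduce four more bits $z_j,e_j,g_j,g'_j$ for each column. On these $N=4M+3M/w$ bits, define
$$
\Phi=-\sum_{j=1}^M\Big(\tau z_j+2\lambda\big[(s_j(x)+z_j-2g_j-2g_j')^2+e_j(1-z_j)\big]\Big).
$$
Let $\mathbf U$ have entry $U_j$ at the bit $e_j$, and zeros elsewhere. Write $G(\mathbf U)=\max_a(\Phi(a)+\langle\mathbf U,a\rangle)$. We compare two hypotheses.

- *Planted:* $x$ is uniform, and given $x$, the $U_j\sim\pi_{\xi_j(x)}$ are independent.
- *Null:* the $U_j$ are i.i.d. from $(\pi_0+\pi_1)/2$.

*The scores differ.* Under the planted hypothesis, use the planted $x$, with $z_j=\xi_j(x)$ and $e_j=z_j\mathbb 1\{U_j>0\}$. Choose $g_j,g'_j$ so that each square vanishes. Each $\xi_j(x)$ is a fair bit, so $\mathbb EG\ge\frac M2(\mu_1-\tau)=\gamma M$.

For an arbitrary assignment, the contribution of column $j$ to $\Phi(a)+\langle\mathbf U,a\rangle$ is at most
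$$
\xi_j(x)\big(\min\{(U_j)_+,\lambda\}-\tau\big)+(U_j-\lambda)_+ . \tag{9}
$$
Indeed, if the square bracket in $\Phi$ vanishes, then $z_j=\xi_j(x)$ and $e_j\le z_j$. Otherwise the contribution is at most $(U_j)_+-2\lambda\le(U_j-\lambda)_+-\tau$.

Under the null and for fixed $x$, the first terms in (9) are independent, have nonpositive means, and lie in intervals of length $\lambda$. Hoeffding's maximal inequality over the $2^{3M/w}$ values of $x$ gives
$$\mathbb EG\le\lambda M\sqrt{3\ln2/(2w)}+\gamma M/4\le\gamma M/2.$$

Proposition 3 applies to $\Phi$ and to both laws of $\mathbf U$, with a universal $B$. Take $\delta=\gamma/40$, and let $\Pi_1,\Pi_0$ be the resulting laws of $p_{\mathbf U}$. Since $N\le5M$,
$$
\Delta\ge\frac{c_2}{N^2}\Big(\frac{\gamma M}2-2\delta N\Big)\ge\frac cM .
$$

*The annotations are nearly indistinguishable.* By the simulation property, it suffices to compare $m$ flips of each of the $M$ unknown coins. Use Lemma 3 with $\eta=c_1/N$, and write $\mathsf Q_b=\bar{\mathsf Q}+(-1)^b\mathsf Q'$. For $M\ge K\sqrt m$,
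$$\|\mathsf Q'\|_1=\mathrm{TV}(\mathsf Q_0,\mathsf Q_1)\le Ke^{-cM^2/m}.$$

The null law is $\bar{\mathsf Q}^{\otimes M}$, and the planted law is $\mathbb E_x\bigotimes_j(\bar{\mathsf Q}+(-1)^{\xi_j(x)}\mathsf Q')$. Expand this product. A term with $\mathsf Q'$ on a nonempty set $I$ survives the average over $x$ only if the columns in $I$ sum to zero over $\mathbb F_2$. This forces $|I|>\delta_0M$. Therefore, for $M\ge K\sqrt m$,
$$
\mathrm{TV}(P_0,P_1)\le2^M\|\mathsf Q'\|_1^{\delta_0M}\le e^{-cM^3/m}.
$$

Finally, let $M$ be the smallest multiple of $w$ above $K_3\max\{\sqrt m,m_*^{1/3}\}$, with $K_3$ a large constant. Then $\mathrm{TV}(P_0,P_1)\le e^{-cK_3^3h}$ and $\Delta\ge c/(K_3m)$. As in the F1 case, (8) holds for $K_3$ large. Lemma 2 gives
$$\mathcal R_J\ge c/M\ge c\min\{m^{-1/2},m_*^{-1/3}\}.$$
The construction uses $(C+1)N\le Km^{2/3}$ labels. Combining each of the two bounds with the bound $cn^{-1/2}$ completes the proof of Theorem 1. ∎
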